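\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\W}{\mathbf W}
\newcommand{\X}{\mathbf X}
\newcommand{\E}{\mathbf E}
\newcommand{\bO}{\mathbf O}
\newcommand{\bu}{\mathbf u}
\newcommand{\z}{\mathbf z}
\newcommand{\x}{\mathbf x}
\newcommand{\f}{\mathbf f}
\newcommand{\ba}{\mathbf a}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\toW}{\overset{W}{\to}}
\newcommand{\ip}[1]{\langle #1\rangle}
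\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\dv}{div}

\title{Approximate Message Passing algorithms for rotationally invariant tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a rotationally invariant matrix, the Onsager corrections and state evolution of Approximate Message Passing (AMP) are determined by the free cumulants of the spectrum. For tensors of order three or more, which have no spectrum, the existing theory concerns white noise.

We determine the Onsager corrections and state evolution for every jointly rotationally invariant family of tensors whose normalized trace invariants converge. Both are finite sums over trees, weighted by tensorial free cumulants. The proof shows why cumulants must appear: the two quantities are additive over independent tensors.

We then study tensor PCA with an informative initialization. For every order $p\ge3$ and every invariant noise with a bounded limit distribution, we construct a polynomial-time algorithm that is as accurate, up to any $\varepsilon>0$, as Bayes-AMP would be in white noise of the same variance. Thus white noise is least favorable whenever Bayes-AMP is optimal for it. The corresponding statement for matrices is false.
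\end{abstract}

\maketitle

\section{Introduction}

An AMP algorithm alternates between multiplying by a random array and applying entrywise non-linearities. At each step it subtracts a combination of earlier iterates, chosen so that the result is asymptotically Gaussian \cite{Bol14,BM11}. For a symmetric tensor $\W\in(\RR^n)^{\otimes p}$, the iteration is
\begin{equation}\label{eq:intro}
\z_t=\W[\bu_t,\ldots,\bu_t]-\sum_{s\le t}b_{ts}\bu_s,\qquad \bu_{t+1}=u_{t+1}(\z_1,\ldots,\z_t).
\end{equation}
Let $\Delta=(\delta_{st})$ hold the limits of $n^{-1}\bu_s^\top\bu_t$, and let $\Phi=(\phi_{ts})$ hold the mean derivatives of $u_t$ in $z_s$. The basic problem is to express the Onsager coefficients $B=(b_{ts})$ and the limit covariance $\Sigma$ of $(\z_t)$ through $\Phi$, $\Delta$ and the law of $\W$.

For white Gaussian noise of variance $\sigma^2$, the answer is
\begin{equation}\label{eq:white}
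b_{ts}=(p-1)\sigma^2\phi_{ts}\delta_{st}^{p-2},\qquad \Sigma_{st}=\sigma^2\delta_{st}^{p-1}.
\end{equation}
This underlies algorithms for tensor PCA \cite{RM14,LML17} and for spin glasses \cite{EMS21}. For a rotationally invariant matrix with free cumulants $\kappa_j$, Fan \cite{Fan22} proved the formulas
\begin{equation}\label{eq:fan}
B=\sum_{j\ge0}\kappa_{j+1}\Phi^j,\qquad \Sigma=\sum_{i,j\ge0}\kappa_{i+j+2}\,\Phi^i\Delta(\Phi^j)^\top
\end{equation}
predicted in \cite{OCW16}, and used them for PCA in non-white noise. His proof verifies (\ref{eq:fan}) through identities on non-crossing partitions, and he remarks that it leaves the role of the cumulants unexplained.

Non-white noise is equally natural for tensors. An empirical moment tensor, for example, contains a rank-one term for each sample and each nuisance factor. But the matrix argument does not carry over. There is no eigenbasis, the map $\bu\mapsto\W[\bu,\ldots,\bu]$ need not be Lipschitz at the relevant scale, and the sequence of spectral moments is replaced by an array indexed by all regular graphs.

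\subsection{Contributions}

Theorem \ref{thm:main} gives $B$ and $\Sigma$ for any jointly rotationally invariant family of tensors with convergent trace invariants. The tensors may have different orders, may be asymmetric, and may depend on each other arbitrarily. Formulas (\ref{eq:white}) and (\ref{eq:fan}) are special cases.

Theorem \ref{thm:PCA} concerns estimation of a rank-one signal in such noise. Higher cumulants can make the iteration (\ref{eq:intro}) arbitrarily noisier than it is for white noise of the same variance. We show that for $p\ge3$ this loss can always be avoided. Part of the noise can be computed from the data without disturbing the signal. What remains obeys a Gaussian integration-by-parts formula, although nothing Gaussian is assumed. The resulting algorithm attains the white-noise state evolution at a variance $\sigma_*^2$ that is at most the total variance, and may be far smaller. This holds for every prior and every signal strength.

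The cumulants that we use come from tensor free probability. The partial order of Section \ref{sec:cumulants} is that of Bonnin and Bordenave \cite{BB24}; see also \cite{KMW24,CGL24}. Conditioning on Haar matrices was introduced to AMP in \cite{RSF19,Tak17}, and was applied to non-separable Lipschitz maps in \cite{FPR18}. Liu and Ma \cite{LM24} rederived (\ref{eq:fan}) by reduction to a divergence-free algorithm, and our first step is of the same kind. Diagrammatic treatments of the matrix case appear in \cite{WZF22,GJKP26}. Our second step uses the characterization of cumulants by additivity \cite{Voi86}, in the form given in \cite{HS11}.

Tensor networks are used as estimators in \cite{MW19,KMW24}. Gurau \cite{Gur14} proved that invariant tensors are asymptotically Gaussian when their cumulants obey certain decay bounds. We impose no such bounds, and Gaussian behavior appears only after filtering. To our knowledge, neither theorem was known for general invariant tensors of any order $p\geq 3$.

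\subsection{Organization of paper}
Section \ref{sec:prelim} defines networks and cumulants. Section \ref{sec:PCA} states the result for tensor PCA, and Section \ref{sec:general} states the general state evolution. Section \ref{sec:ideas} outlines the arguments, and the two appendices give the proofs.

\section{Preliminaries on tensor networks and free cumulants}\label{sec:prelim}

\subsection{Notation and conventions}
For $\mathbf A\in\RR^{n\times d}$, we write $\mathbf A\toW A$ if the average over the rows of $\mathbf A$ of any continuous function $f$ of polynomial growth converges in probability to a finite limit $\EE f(A)$. For a tensor $\W$ of order $p$, the vector $\W[\x_1,\ldots,\x_{p-1}]$ is its contraction in the first $p-1$ indices. For an orthogonal matrix $\bO$, we set $\bO\cdot\W=\bO^{\otimes p}\W$. A family of random tensors is \emph{rotationally invariant} if applying the same $\bO$ to all members preserves their joint law.

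\subsection{Networks}
A \emph{network} has finitely many vertices. Each is labeled by a tensor of the family and carries one half-edge for each index of that tensor. Some half-edges are paired into \emph{edges}, and the rest are \emph{legs}. The value of a network is the product of its tensors, summed over the indices on its edges. It is a tensor with one index per leg. We also allow a bare line, with value $\Id$, and a bare loop, with value $n$.

A network is \emph{closed} if it has no legs. A \emph{bridge} is an edge whose deletion increases the number of components. We write $|G|$ for the number of vertices of $G$.

\begin{definition}
A family $\W$ has \emph{limit distribution} $m=(m_G)$ if $n^{-1}G(\W)\to m_G\in\RR$ in probability for every connected closed network $G$. The distribution is \emph{bounded} if, for some $C$, we have $|m_G|\le C^{|G|}$ whenever $G$ has no bridge.
\end{definition}

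For one symmetric matrix, the connected closed networks are cycles. Then the $m_G$ are the spectral moments, and boundedness means compact support.

\subsection{Free cumulants}\label{sec:cumulants}
Fix a set of vertices. The closed networks on it correspond to the pairings $\pi$ of its half-edges. Let $c(\pi)$ be the number of components, and let $m(\pi)$ be the product of $m_G$ over these components.

A \emph{switch} replaces two pairs $\{a,b\},\{a',b'\}$ by $\{a,a'\},\{b,b'\}$. It changes $c$ by at most one. Write $\pi\le\rho$ if $\pi$ is reached from $\rho$ by switches that each increase $c$. The free cumulants are defined by the unitriangular system
\begin{equation}\label{eq:mc}
m(\rho)=\sum_{\pi\le\rho}\kappa(\pi).
\end{equation}
A switch that increases $c$ acts within one component. Hence $\kappa(\pi)$ is the product of its values $\kappa_G$ over the components of $\pi$. For a cycle, (\ref{eq:mc}) is the usual sum over non-crossing partitions.

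\begin{lemma}\label{lem:cum}
\begin{enumerate}[(a)]
\item If $\W,\W'$ are independent rotationally invariant families with limit distributions, then $\W+\W'$ has a limit distribution, and $\kappa_G(\W+\W')=\kappa_G(\W)+\kappa_G(\W')$ for connected $G$.
\item Let $\W$ be \emph{white noise of variance $\sigma^2$}: the symmetrization of a tensor with i.i.d.\ centered Gaussian entries, scaled so that $(p-1)!\,n^{-1}\|\W\|_F^2\to\sigma^2$. Then $\kappa_G=\sigma^2/(p-1)!$ if $G$ consists of two vertices joined by $p$ edges, and $\kappa_G=0$ otherwise.
\item If $\W=\lambda\sum_{i\le\beta n}\x_i^{\otimes p}$ with independent $\x_i\sim\mathcal N(0,\Id/n)$, then $\kappa_G=\beta\lambda^{|G|}$.
\end{enumerate}
\end{lemma}

Versions of these facts appear in \cite{BB24,KMW24}. Appendix \ref{app:cum} gives a short proof in our setting.

\begin{remark}\label{rem:bounded}
In a connected network $G$ without bridges, call two edges equivalent if deleting both disconnects $G$. The edges of a class lie in a cyclic order. A switch that increases $c$ splits one class into two arcs and leaves the other classes unchanged. So $\{\pi\le G\}$ is a product of lattices $\mathrm{NC}(j)$, and its members have no bridges. The size and the M\"obius function of $\mathrm{NC}(j)$ are at most $4^j$ in absolute value \cite{NS06}. Boundedness is therefore equivalent to an exponential bound on $\kappa_G$ for $G$ without bridges. It holds in examples (b) and (c), and is preserved by independent sums.
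\end{remark}

\section{Structured tensor Principal Components Analysis}\label{sec:PCA}

Let $p\ge3$ and $\alpha>0$. We observe
\[\X=\frac{\alpha}{n^{p-1}}\bu_*^{\otimes p}+\W\]
together with side information $\E\in\RR^{n\times d}$, such as an initialization. The noise $\W$ is symmetric, rotationally invariant, and independent of $(\bu_*,\E)$. We assume $(\bu_*,\E)\toW(U_*,E)$ with $\EE[U_*^2]=1$. For an independent $Z\sim\mathcal N(0,1)$, put
\[\mmse(\theta)=\EE\big[(U_*-\EE[U_*\mid E,\sqrt\theta\,U_*+Z])^2\big].\]
In white noise of variance $s^2$, the Bayes-AMP iterates have limit overlaps
\begin{equation}\label{eq:SE}
q_1=1-\mmse(0),\qquad q_{t+1}=1-\mmse\big(\alpha^2q_t^{p-1}/s^2\big).
\end{equation}

A \emph{filter} is a linear combination of connected networks that have $p$ legs, at least two vertices, and no bridge. Define the total and the filtered variance by
\[\sigma^2=(p-1)!\lim_{n\to\infty}\frac{\|\W\|_F^2}{n},\qquad
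\sigma_*^2=(p-1)!\inf_{\text{filters }S}\ \lim_{n\to\infty}\frac{\|\W-S(\W)\|_F^2}{n}.\]
Taking $S=0$ shows that $\sigma_*\le\sigma$.

\begin{theorem}\label{thm:PCA}
Let $p\ge3$. Suppose that $\W$ has a bounded limit distribution, $\sigma>0$, and $q_1>0$. Define $q_t$ by (\ref{eq:SE}) for any $s>0$ with $s\ge\sigma_*$, for example $s=\sigma$.

Then for every $t\ge1$ and $\varepsilon>0$, there is a randomized polynomial-time estimator $\hat\bu(\X,\E)$ for which
\[n^{-1}\hat\bu^\top\bu_*\qquad\text{and}\qquad n^{-1}\|\hat\bu\|^2\]
converge in probability to limits within $\varepsilon$ of $q_t$. The estimator depends on the law of $\W$ only through its limit distribution.
\end{theorem}

The proof is in Appendix \ref{app:PCA}. The limiting mean-squared error is at most $1-q_t+3\varepsilon$.

\begin{remark}[White noise is least favorable]\label{rem:worst}
Suppose $\bu_*$ has i.i.d.\ bounded coordinates with non-zero mean, and there is no side information. For white noise and almost every $\alpha$, the limiting Bayes risk for $\bu_*^{\otimes p}$ under the loss $n^{-p}\|\cdot\|_F^2$ is $1-q^p$, where $q$ is a fixed point of (\ref{eq:SE}) \cite{LML17}. If the fixed point is unique, then $q_t\uparrow q$. In that case the estimator $\hat\bu^{\otimes p}$ approaches the white-noise Bayes risk under every noise of the same variance covered by the theorem.
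\end{remark}

\begin{remark}[Removing structured noise]
Let $\W$ be white noise of variance $\sigma_0^2$ plus an independent tensor $\lambda\sum_{i\le\beta n}\x_i^{\otimes p}$. Let $K$ be the complete graph on $p$ vertices, with one leg at each vertex. The three closed networks in $\|\W-\lambda^{1-p}K(\W)\|_F^2$ cannot be disconnected by deleting two edges, so $m_G=\kappa_G$ for each of them. By Lemma \ref{lem:cum},
\[n^{-1}\|\W-\lambda^{1-p}K(\W)\|_F^2\to\frac{\sigma_0^2}{(p-1)!}+\beta\lambda^2-2\beta\lambda^2+\beta\lambda^2 .\]
Hence $\sigma_*\le\sigma_0$, however large $\beta$ and $\lambda$ are. The algorithm does as well as a Bayes-AMP algorithm that is told all the $\x_i$. It is therefore Bayes-optimal, up to $\varepsilon$, under the conditions of Remark \ref{rem:worst} with $s=\sigma_0$.
\end{remark}

\begin{remark}[Matrices are different]
Let $p=2$, and let the noise spectrum $\mu$ be the Marcenko--Pastur law with ratio $\beta<1$, standardized to mean $0$ and variance $1$. Take $1<\alpha<1+\sqrt\beta$, a Gaussian prior, and Gaussian side information with signal-to-noise ratio $h$. As $h\to0$, the error at the limit of (\ref{eq:SE}) tends to $\alpha^{-2}<1$. By \cite{DLM24}, the least error among iterative algorithms that use functions of $\X$ and entrywise denoisers is $\int(|1-\alpha G_\mu|^2+h)^{-1}d\mu$, where $G_\mu$ is the boundary value of the Cauchy transform. This tends to $1$, because $\alpha$ is below the outlier threshold $1+\sqrt\beta$.
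\end{remark}

Theorem \ref{thm:PCA} needs an informative initialization, as AMP does for white tensors at this scaling. We do not claim that $\sigma_*$ is optimal for every individual noise. The exponent of the running time may depend on $\varepsilon$ and on the limit distribution.

\section{General AMP algorithm for tensors}\label{sec:general}

Let $\W_1,\ldots,\W_T$ be tensors of orders $p_1,\ldots,p_T\ge2$. They may coincide. For each $t$, fix \emph{input times} $i(t,1),\ldots,i(t,p_t-1)\in\{1,\ldots,t\}$. Given side information $\E\in\RR^{n\times d}$, the algorithm is
\begin{equation}\label{eq:AMP}
\bu_t=u_t(\z_1,\ldots,\z_{t-1},\E),\qquad
\z_t=\W_t[\bu_{i(t,1)},\ldots,\bu_{i(t,p_t-1)}]-\sum_{s\le t}b_{ts}\bu_s,
\end{equation}
where $u_t$ acts on rows.

\subsection{Debiasing coefficients and limit covariance}
Define a finite set $\mathbb T_t$ of rooted trees recursively. The root is a vertex labeled $\W_t$. Its last half-edge is the output, and its $j$th half-edge, for $j<p_t$, is an input with time $i(t,j)$. An input with time $i$ is either left open, as a \emph{leaf} with time $i$, or is joined to the output of a tree in $\mathbb T_s$ for some $s<i$. Such an edge has weight $\phi_{is}$.

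Let $\phi(\tau)$ be the product of the edge weights of a tree $\tau$. For a pairing $\pi$ of leaves, let $\delta(\pi)$ be the product over its pairs of $\delta_{ii'}$, where $i,i'$ are the times of the paired leaves. Set
\begin{align}
b_{ts}&=\sum_{\tau\in\mathbb T_t}\ \sum_{\substack{\text{leaves }l\text{ of }\tau\\ \text{with time }s}}\ \sum_{\pi}\phi(\tau)\,\delta(\pi)\,\kappa_{G(\tau,l,\pi)},\label{eq:B}\\
\Sigma_{st}&=\sum_{\tau\in\mathbb T_s}\ \sum_{\tau'\in\mathbb T_t}\ \sum_\pi\phi(\tau)\phi(\tau')\,\delta(\pi)\,\kappa_{G(\tau,\tau',\pi)}.\label{eq:Sigma}
\end{align}
In (\ref{eq:B}), the closed network is formed by joining the output to $l$ and pairing the other leaves by $\pi$. In (\ref{eq:Sigma}), it is formed by joining the two outputs and pairing all the leaves of both trees by $\pi$.

The state evolution consists of these formulas together with
\begin{equation}\label{eq:UZ}
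U_t=u_t(Z_1,\ldots,Z_{t-1},E),\qquad \delta_{st}=\EE[U_sU_t],\qquad \phi_{ts}=\EE[\partial_su_t(Z_1,\ldots,Z_{t-1},E)].
\end{equation}
Here $Z\sim\mathcal N(0,\Sigma)$ is independent of $E$, and $\phi_{ts}=0$ for $s\ge t$. The leading $(t-1)\times(t-1)$ block of $\Sigma$ determines the leading $t\times t$ blocks of $\Phi$ and $\Delta$, which determine those of $B$ and $\Sigma$.

\begin{remark}
For one symmetric matrix, the trees are paths and the networks are cycles, so we recover (\ref{eq:fan}). For white noise, only networks with two vertices contribute, and we recover (\ref{eq:white}). For the tensor of Lemma \ref{lem:cum}(c), the sums for (\ref{eq:intro}) collapse to a scalar process. With $g\sim\mathcal N(0,\Delta)$ and $h_t=g_t+\lambda\sum_s\phi_{ts}h_s^{p-1}$,
\[b_{ts}=\beta\lambda\,\EE[\partial h_t^{p-1}/\partial g_s],\qquad \Sigma_{st}=\beta\lambda^2\,\EE[h_s^{p-1}h_t^{p-1}].\]
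If $\phi_{21}\neq0$, then $\Sigma_{22}$ grows without bound as $\lambda\to\infty$ with the variance, which is proportional to $\beta\lambda^2$, held fixed.
\end{remark}

\subsection{Main result}

\begin{assumption}\label{ass}
\begin{enumerate}[(a)]
\item The family $(\W_1,\ldots,\W_T)$ is rotationally invariant and has a limit distribution, not necessarily bounded.
\item $\E$ is independent of this family, and $\E\toW E$.
\item Each $u_t$ is continuously differentiable, and $u_t$ and $\nabla u_t$ have polynomial growth.
\item The $T\times T$ matrices $\Delta-\Phi\Sigma\Phi^\top$ and $\Sigma$ are non-singular.
\end{enumerate}
\end{assumption}

The first condition in (d) says that no $U_t$ is a linear combination of the earlier $U_s$ and $Z_s$, as is assumed in \cite{Fan22}. For the iteration (\ref{eq:intro}) with $p\ge3$ and $\sigma>0$, the second condition follows from the first (Remark \ref{rem:chaos}).

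\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, the matrix $\Sigma$ defined by (\ref{eq:Sigma}) and (\ref{eq:UZ}) is positive definite, and the iterates (\ref{eq:AMP}) with coefficients (\ref{eq:B}) satisfy
\[(\bu_1,\ldots,\bu_{T+1},\z_1,\ldots,\z_T,\E)\toW(U_1,\ldots,U_{T+1},Z_1,\ldots,Z_T,E).\]
The same holds if $b_{ts}$ is computed from the empirical versions of $\Phi$, $\Delta$ and $m_G$.
\end{theorem}

The proof is in Appendix \ref{app:general}.

\section{Proof ideas}\label{sec:ideas}

Write $\W=\bO\cdot\W^0$ with $\bO$ Haar distributed, and reveal $\bO$ one vector at a time. In the basis of $\W^0$, every iterate is then exactly a finite combination of networks with Gaussian inputs, and the scalar coefficients converge. So no Lipschitz estimate is needed. This shows that the correct $B$ and $\Sigma$ are polynomials in $(m,\Phi,\Delta)$. The polynomials are complicated, but their linear parts in $m$ are just (\ref{eq:B}) and (\ref{eq:Sigma}) with $m_G$ in place of $\kappa_G$.

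We never compute the other terms. Instead we replace $\W$ by a sum of $M$ independent copies. Conditioning on each copy separately shows that $B$ and $\Sigma$ are multiplied by $M$. Meanwhile $m_G$ becomes a polynomial $M\kappa_G+O(M^2)$. Comparing the coefficients of $M$ proves Theorem \ref{thm:main}.

For tensor PCA, consider a network evaluated on $\X$. The signal affects its value only at a vertex that separates $p$ legs from each other. A network with no such vertex has the same value on $\X$ as on $\W$, so the statistician can compute it. For $p\ge3$, this includes every matrix built from $\W$, and this is what fails for $p=2$.

Let $W^\perp$ be the part of the noise orthogonal to all such networks. In a closed diagram, $W^\perp$ contributes only if a second vertex separates its $p$ edges. This pairing of vertices is Wick's rule, and it yields an exact formula for the variance of the next iterate. The variance depends on the covariance matrix of the current iterate. We whiten that matrix, and Jensen's inequality shows that whitening does not reduce the overlap.

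\appendix

\section{Proof for the general AMP algorithm}\label{app:general}

An invariant family has the law of $\bO\cdot\W^0$, where $\bO$ is Haar distributed and independent of $\W^0$. To prove convergence in probability, we may pass to subsequences along which the hypotheses hold almost surely, and then condition. So we treat $\W^0$ and $\E$ as deterministic whenever convenient.

\subsection{Proof of Lemma \ref{lem:cum}}\label{app:cum}
Consider an invariant family with finite moments, and a set of vertices $v$. The tensor $\EE\bigotimes_v\W_v$ is invariant under the orthogonal group. It vanishes if the number of half-edges is odd. If that number is $2e$, the first fundamental theorem of invariant theory gives
\begin{equation}\label{eq:fft}
\EE\bigotimes_v\W_v=\sum_\pi n^{c(\pi)-e}\kappa_n(\pi)\,I_\pi
\end{equation}
for some coefficients $\kappa_n(\pi)$. Here $I_\pi$ is the product of Kronecker deltas along $\pi$.

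We have $\ip{I_\pi,I_\rho}=n^{e-d(\pi,\rho)}$, where $d(\pi,\rho)$ is the least number of switches leading from $\rho$ to $\pi$. Thus
\[n^{-c(\rho)}\EE[\rho(\W)]=\sum_\pi n^{c(\pi)-c(\rho)-d(\pi,\rho)}\kappa_n(\pi).\]
Each exponent is at most $0$, with equality exactly when $\pi\le\rho$. So the matrix of this system converges to the invertible matrix of (\ref{eq:mc}). This has two consequences. If $\W=\bO\cdot\W^0$ with $\W^0$ deterministic, then $\kappa_n\to\kappa$. Conversely, suppose $\kappa_n$ converges to a limit that is multiplicative over components. Taking $\rho=G$ and $\rho=G\sqcup G$ shows that $n^{-1}G(\W)$ converges in $L^2$, and the limit distribution has these cumulants.

For (a), condition on $\W^0$ and $\W'^0$, expand $\bigotimes_v(\W_v+\W'_v)$, and apply (\ref{eq:fft}) to each family. Each component of $\pi$ is assigned to one of the two families, so $\kappa_n(\pi)\to\prod_G(\kappa_G+\kappa_G')$. Part (b) is Wick's formula, since $\EE[\W\otimes\W]$ is a multiple of the sum of $I_\pi$ over the $p!$ pairings that join the two vertices by $p$ edges. For (c), Wick's formula requires the index $i$ to be constant on each component of $\pi$. This gives $\kappa_n(\pi)\to\prod_G\beta\lambda^{|G|}$. \qed

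\subsection{Networks with Gaussian inputs}
A \emph{vector network} is a connected network with one output leg, whose other legs are each attached to one of the symbols $\gamma_0,\gamma_1,\ldots$. A bare symbol is allowed. Let $\cV$ be the space of formal linear combinations of vector networks. We call the linear combinations of bare symbols \emph{Gaussian elements}. Substituting elements of $\cV$ into all but one leg of a connected network gives an element of $\cV$.

We evaluate $x\in\cV$ at $\W^0$ and at independent vectors $\gamma_i\sim\mathcal N(0,\Id_n)$, obtaining a vector $\x$. For $x,y\in\cV$, define $\ip{x,y}$ as follows: join their outputs, pair equal symbols in all possible ways, and sum the values $m_G$ of the resulting networks. A bare loop has value $1$ in this sum.

By Wick's formula, $n^{-1}\EE[\x^\top\mathbf y]\to\ip{x,y}$, so this form is positive semidefinite. The variance of $\x^\top\mathbf y$ is a sum over pairings that connect two copies of the joined network. Each term is a connected closed network, and so is $O(n)$. Therefore
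\begin{equation}\label{eq:LLN}
n^{-1}\x^\top\mathbf y\to\ip{x,y}\quad\text{in probability}.
\end{equation}

We write $\x\Rightarrow x$ if $\x$ is a combination of finitely many fixed vector networks, with random coefficients that converge in probability to those of $x$. This relation is preserved by substitution into networks. If $\x\Rightarrow x$ and $\mathbf y\Rightarrow y$, then (\ref{eq:LLN}) holds.

\subsection{Conditioning argument}
We need a version with several independent families $\bO^a\cdot\W^{0,a}$, each having a limit distribution. Assign a \emph{color} $a$ to each time $t$. Consider
\[\bu_t=u_t(\z_1,\ldots,\z_{t-1},\E),\qquad \z_t=F_t(\bu_s:s\le t,\ s\text{ of the same color as }t),\]
where $F_t$ is a linear combination of connected networks in the family of that color. Let $\Sigma$ be a covariance matrix that vanishes between different colors. Define $U_t$ and $\phi_{ts}$ by (\ref{eq:UZ}), and set $\tilde U_t=U_t-\sum_s\phi_{ts}Z_s$, where the sum is over times of the same color as $t$.

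\begin{proposition}\label{prop:cond}
Suppose Assumption \ref{ass}(b,c) holds. Suppose that within each color there are Gaussian elements $g_t$ and elements $r_t,w_t\in\cV$ such that
\begin{gather}
r_t=g_t+\sum_{s<t}\phi_{ts}w_s,\qquad w_t=F_t(r_s:s\le t),\label{eq:rw}\\
\ip{g_s,g_t}=\EE[\tilde U_s\tilde U_t],\qquad \ip{w_s,w_t}=\Sigma_{st},\qquad \ip{g_s,w_t}=0.\label{eq:gram}
\end{gather}
Suppose also that the Gram matrices of $(g_t)$ and of $(w_t)$ are non-singular. Then the iterates and $\E$ converge jointly, in the sense of $\toW$, to $(U,Z,E)$.
\end{proposition}

\begin{proof}
We use the following facts from \cite[Appendices E and F]{Fan22}. The convergence $\toW$ is preserved by continuous maps of polynomial growth, and by linear combinations with convergent coefficients. Also, suppose $\mathbf A\toW A$ and $\mathbf v$ is conditionally uniform on the sphere of radius $\sqrt n$ in a subspace of bounded codimension. Then $(\mathbf A,\mathbf v)\toW(A,Z')$, where $Z'$ is an independent standard Gaussian.

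Within a color, Stein's lemma gives $\EE[\tilde U_sZ_t]=0$. So $(U,Z)$ and $(r,w)$ have the same non-singular Gram matrix. Inner products in $\cV$ depend on the $g_t$ only through their Gram matrix. We may therefore take $g_t=\sum_{s\le t}\ell_{ts}\gamma_s$, with $\ell_{tt}>0$.

We prove by induction the claimed convergence, together with $\bO^\top\bu_t\Rightarrow r_t$ and $\bO^\top\z_t\Rightarrow w_t$, where $\bO$ is the rotation with the color of $t$. Condition on all vectors formed so far, in both bases. The rotations remain independent. Each is known on the span of its previous vectors, and is Haar distributed between the orthogonal complements \cite[Lemma 4]{RSF19}. In the rest of the proof, all indices have the color of $t$.

Decompose $\bu_t$ into its projection onto $(\bu_s,\z_s)_{s<t}$ and a residual. The regression coefficients converge, since the limit Gram matrix is non-singular. In the limit,
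\[U_t=\sum_{s<t}\phi_{ts}Z_s+\sum_{s<t}c_s\tilde U_s+(\text{residual with second moment }\ell_{tt}^2),\]
where $g_t=\sum_{s<t}c_sg_s+\ell_{tt}\gamma_t$. The image under $\bO^\top$ of the residual of $\bu_t$ has a uniform direction orthogonal to $(\bO^\top\bu_s,\bO^\top\z_s)_{s<t}$. Realize this direction by projecting a fresh Gaussian vector $\gamma_t$ and normalizing. By (\ref{eq:LLN}), the coefficients removed in this projection tend to $0$. Hence $\bO^\top\bu_t\Rightarrow r_t$. Networks commute with rotations, so $\bO^\top\z_t\Rightarrow w_t$ by substitution.

Next decompose $\bO^\top\z_t$ into its projection onto $(\bO^\top\bu_s)_{s\le t}$, $(\bO^\top\z_s)_{s<t}$ and a residual. By (\ref{eq:gram}), the limit projection involves only $(w_s)_{s<t}$. Its coefficients and residual variance are those of the regression of $Z_t$ on $(Z_s)_{s<t}$. The image of the residual under $\bO$ has a conditionally uniform direction. So $\z_t$ converges jointly with the earlier vectors to $Z_t$, and then $\bu_{t+1}$ converges to $U_{t+1}$.
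\end{proof}

\begin{remark}\label{rem:flex}
The proof uses only two properties of $\z_t$. The vector $\bO^\top\z_t$ is determined by $\W^0$ and the vectors already revealed, and $\bO^\top\z_t\Rightarrow w_t$ follows from the induction hypothesis. In particular, $F_t$ may have convergent random coefficients that are determined in this way. The proof also allows an extra input $\bu_0$, a column of $\E$, for which no $\z_0$ is formed.
\end{remark}

\subsection{Identification by additivity}
For arbitrary values of $(m,\Phi,\Delta)$, with $\Phi$ strictly lower triangular and $\Delta$ symmetric, we define matrices $\mathsf B,\mathsf S$ by a formal recursion. Use symbols $g_t$, and give the pairing of $g_s$ with $g_t$ the weight $C_{st}$, where
\[C=\Delta-\Phi\mathsf S\Phi^\top.\]
For a vector network $x$, define $\dv_sx$ by joining its output to one leaf $g_s$, pairing the other leaves, and summing over all such choices. Then $\ip{x,g_t}=\sum_sC_{ts}\dv_sx$. Set
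\begin{equation}\label{eq:formal}
\begin{gathered}
r_t=g_t+\sum_{s<t}\phi_{ts}w_s,\qquad y_t=W_t[r_{i(t,1)},\ldots,r_{i(t,p_t-1)}],\\
\mathsf B_{ts}=\dv_sy_t,\qquad w_t=y_t-\sum_{s\le t}\mathsf B_{ts}r_s,\qquad \mathsf S_{st}=\ip{w_s,w_t}.
\end{gathered}
\end{equation}
Step $t$ uses only entries of $\mathsf S$ with both indices below $t$. So $\mathsf B$ and $\mathsf S$ are polynomials in $(m,\Phi,\Delta)$. By induction, $\dv_sr_t=\mathbf 1\{s=t\}$ and $\dv_sw_t=0$. Hence $\ip{g_s,w_t}=0$.

\begin{lemma}\label{lem:add}
Let $m$ be the limit distribution of an invariant family, and let $m^{[M]}$ be that of a sum of $M$ independent copies. For all $\Phi$ and $\Delta$,
\[\mathsf B(m^{[M]},\Phi,\Delta)=M\,\mathsf B(m,\Phi,\Delta),\qquad \mathsf S(m^{[M]},\Phi,\Delta)=M\,\mathsf S(m,\Phi,\Delta).\]
\end{lemma}

\begin{proof}
Write $\mathsf B',\mathsf S'$ for the left sides. We first arrange non-degeneracy. Replace $\W_t$ by $\W_t+\theta\W_t'$, where the $\W'_t$ are independent tensors with i.i.d.\ $\mathcal N(0,n^{1-p_t})$ entries. By Appendix \ref{app:cum}, both identities are polynomial in $(\theta,\Phi,\Delta)$. At $\Phi=0$ and $\Delta=\Id$, the matrices $\mathsf S$ and $\mathsf S'$ are quadratic in $\theta$, with positive diagonal leading coefficients. So it suffices to prove the identities for large $\theta$ and for $(\Phi,\Delta)$ near $(0,\Id)$. There $\mathsf S$, $\mathsf S'$ and $C_M=\Delta-M\Phi\mathsf S\Phi^\top$ are all positive definite.

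Let $(\mathbf e_1,\ldots,\mathbf e_T)$ have i.i.d.\ $\mathcal N(0,C_M)$ rows. With the copies $\W^1,\ldots,\W^M$, run
\[\bu_t=\mathbf e_t+\sum_{s<t}\phi_{ts}\z_s,\qquad \z_t^a=\W_t^a[\bu_{i(t,1)},\ldots]-\sum_{s\le t}\mathsf B_{ts}\bu_s,\qquad \z_t=\sum_{a=1}^M\z_t^a.\]
Apply Proposition \ref{prop:cond} with $M$ colors and independent $Z^a\sim\mathcal N(0,\mathsf S)$. Then $U$ has Gram matrix $\Delta$. In each color, $\tilde U$ has Gram matrix $\Delta-\Phi\mathsf S\Phi^\top\succeq C_M\succ0$. So (\ref{eq:formal}) verifies the hypotheses. It follows that $(\z_t)$ has limit covariance $M\mathsf S$ and is asymptotically orthogonal to every $\mathbf e_s$.

Suppose the identities hold before time $t$. Up to $\bu_t$, the same iteration is then also the algorithm for the single invariant family $\sum_a\W^a$, with coefficients $\mathsf B'$. The next iterate of that algorithm is
\[\z'_t=\z_t+\sum_{s\le t}(M\mathsf B_{ts}-\mathsf B'_{ts})\bu_s.\]
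By Proposition \ref{prop:cond} with one color, $\z'_t$ is asymptotically orthogonal to $\mathbf e_1,\ldots,\mathbf e_t$, and its limit covariances are given by $\mathsf S'$. Since $n^{-1}\bu_s^\top\mathbf e_j\to(C_M)_{sj}$ and $C_M\succ0$, we get $\mathsf B'_{ts}=M\mathsf B_{ts}$. Hence $\z'_t=\z_t$ and $\mathsf S'_{st}=M\mathsf S_{st}$ for $s\le t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Regard $\mathsf B$ and $\mathsf S$ as polynomials in the variables $m_G$ with $|G|\ge1$. Every term of $y_t$ contains a vertex, so $\mathsf B$ and $\mathsf S$ have no constant term. To find their linear parts, we may therefore replace $C$ by $\Delta$ and $w_t$ by $y_t$ throughout (\ref{eq:formal}). Then $y_t=\sum_{\tau\in\mathbb T_t}\phi(\tau)\tau$, with $g_i$ attached to each leaf of time $i$. So the linear parts are (\ref{eq:B}) and (\ref{eq:Sigma}), with $m_G$ in place of $\kappa_G$.

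By Lemma \ref{lem:cum}(a), $m_G^{[M]}=\sum_{\pi\le G}M^{c(\pi)}\kappa(\pi)$. This is a polynomial in $M$ with no constant term and with linear coefficient $\kappa_G$. Both sides of Lemma \ref{lem:add} are thus polynomials in $M$, and they agree at all positive integers. Comparing linear coefficients shows that $\mathsf B$ and $\mathsf S$ equal (\ref{eq:B}) and (\ref{eq:Sigma}), for all $\Phi$ and $\Delta$.

Now take $\Phi,\Delta$ from (\ref{eq:UZ}), one step at a time. By Stein's lemma, $C$ is the Gram matrix of $\tilde U$. So the $g_t$ can be realized as Gaussian elements, and $\Sigma=\mathsf S$ is a Gram matrix. Assumption \ref{ass}(d) and (\ref{eq:formal}) verify the hypotheses of Proposition \ref{prop:cond} with one color. Remark \ref{rem:flex} covers empirical coefficients.
\end{proof}

\begin{remark}\label{rem:chaos}
For the iteration (\ref{eq:intro}) with $k=p-1\ge2$, the part of $w_t$ of top degree in $\gamma_t$ is $\ell_{tt}^kW[\gamma_t,\ldots,\gamma_t]$. So its projection onto the $k$th Wiener chaos of $\gamma_t$ has squared norm $\ell_{tt}^{2k}\sigma^2$. The earlier $w_s$ do not contain $\gamma_t$. Hence $\Sigma$ is non-singular if $C$ is non-singular and $\sigma>0$.
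\end{remark}

\section{Analysis of AMP for tensor PCA}\label{app:PCA}

Throughout, $k=p-1\ge2$, $\W=\bO\cdot\W^0$, and all networks are built from this one symmetric tensor. We reveal $\bu_0=\bu_*$ first, so that $\bO^\top\bu_*\Rightarrow u:=\gamma_0$.

\subsection{Networks that do not see the signal}
A vertex of a connected network is \emph{separating} if deleting it leaves $p$ pieces, one for each of its half-edges, and each piece contains a leg. A half-edge that is itself a leg counts as such a piece. A network with no separating vertex is \emph{stable}. Three facts follow from the definition.
\begin{enumerate}[(S1)]
\item Networks with fewer than $p$ legs are stable. So are the networks in a filter.
\item If a vertex of a connected subnetwork separates the whole network, then it separates that subnetwork.
\item An unstable network with $p$ legs has the form $(A_1\otimes\cdots\otimes A_p)W$, where each $A_i$ has two legs. By (S1) and (S2), its separating vertex is unique.
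\end{enumerate}

\begin{lemma}\label{lem:spike}
Suppose $\bO^\top\ba_i\Rightarrow a_i$. Let $S$ be a stable network, and let $S(\X)$ be its value on $\X$. Then
\[\bO^\top S(\X)[\ba_1,\ldots,\ba_j]\Rightarrow S[a_1,\ldots,a_j],\qquad
\bO^\top\X[\ba_1,\ldots,\ba_k]\Rightarrow W[a_1,\ldots,a_k]+\alpha\prod_{i}\ip{a_i,u}\,u.\]
\end{lemma}

\begin{proof}
The second claim follows from (\ref{eq:LLN}). For the first, expand each vertex as noise plus signal, and consider a term with the signal at a non-empty set $J$ of vertices. Delete $J$ and attach $\bu_*$ to each freed edge. This leaves $c$ pieces and a factor $(\alpha n^{-k})^{|J|}$.

The incidence graph between $J$ and the pieces is connected and has $p|J|$ edges. Hence $c\le k|J|+1$, with equality only if this graph is a tree. One piece contains the output. Each of the others is a scalar, equal to $n$ times a convergent sequence. So the coefficient of the term tends to $0$ unless the graph is a tree.

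If it is a tree, take any vertex of $J$. This vertex is not separating, so one of its $p$ branches contains no leg of $S$. A leaf of that branch is a piece of the form $\mathbf v^\top\bu_*$, where $\mathbf v$ is a network with no inputs. By (\ref{eq:LLN}), $n^{-1}\mathbf v^\top\bu_*\to0$. So the coefficient again tends to $0$.
\end{proof}

\subsection{Centering and boundedness}
Our growth assumption concerns only networks without bridges, so we first remove the bridges. Call the output and the bridges of a vector network $x$ its \emph{cuts}. For a set $J$ of cuts, let $\EE_Jx$ replace the part below each cut of $J$ by its sum over Wick pairings, working from the leaves upward. Define
\[x^c=\sum_J(-1)^{|J|}\EE_Jx,\]
and extend linearly. Gaussian elements are unchanged.

In $\ip{x^c,y^c}$, a given pairing has coefficient $\sum_J(-1)^{|J|}$, where $J$ ranges over the sets of cuts of $x$ and $y$ whose lower parts are closed under that pairing. This coefficient is $1$ if the resulting closed network has no bridge, and $0$ otherwise. Thus $\ip{x^c,y^c}$ is $\ip{x,y}$ computed with
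\[m^\circ_G=m_G\cdot\mathbf 1\{G\text{ has no bridge}\}.\]
\emph{From now on, all inner products are computed with $m^\circ$, and $x\in\cV$ represents the vector $x^c$.}

Call $x$ \emph{observable} if $\bO^\top\x\Rightarrow x^c$ for some fixed linear combination $\x$ of networks in $\X$ applied to the iterates $\bu_1,\bu_2,\ldots$ formed so far. For a network $N$ with $j\le k$ inputs, $(N[a_1,\ldots,a_j])^c$ is either zero, or is $N[a_1^c,\ldots,a_j^c]$ plus networks with fewer inputs applied to the $a_i^c$. The latter networks are stable by (S1). Lemma \ref{lem:spike} therefore shows that if the $a_i$ are observable, then so are
\begin{equation}\label{eq:obs}
S[a_1,\ldots,a_j]\quad(S\text{ stable},\ j\le k)\qquad\text{and}\qquad W[a_1,\ldots,a_k]+\alpha\prod_i\ip{a_i,u}\,u.
\end{equation}

For $j\ge2$, let $\cT_j$ be the span of the connected networks with $j$ legs. Define $\ip{N,N'}$ by joining corresponding legs and applying $m^\circ$. This equals $\ip{N[\gamma_1,\ldots,\gamma_{j-1}],N'[\gamma_1,\ldots,\gamma_{j-1}]}$, so it is positive semidefinite. We write $\|\cdot\|$ for the associated seminorms, and $\overline\cT_j$ and $\overline\cV$ for the Hilbert space completions.

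\begin{lemma}\label{lem:bdd}
\begin{enumerate}[(a)]
\item Let $L$ be a network with $j$ input legs and $j'$ output legs, each of whose components has at least one leg of each kind. Then $L$ defines a bounded operator $\overline\cT_j\to\overline\cT_{j'}$.
\item If $A\in\cT_2$ is symmetric, the numbers $\ip{A^i,\Id}$ are the moments of a compactly supported probability measure $\nu$. For any polynomial $Q$, the operator that applies $Q(A)$ to one leg of $\overline\cT_j$ has norm at most $\sup_{\operatorname{supp}\nu}|Q|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $L$ and its transpose preserve connectedness. With $H=L^\top L$, repeated use of the Cauchy--Schwarz inequality gives
\[\|LN\|^2=\ip{N,HN}\le\|N\|^{2(1-2^{-i})}\ip{N,H^{2^i}N}^{2^{-i}}.\]
By boundedness of the distribution, the last factor has upper limit at most $C^{2|L|}$ as $i\to\infty$. This proves (a).

The measure $\nu$ is the spectral measure, at the vector $\Id$, of multiplication by $A$ on $\overline\cT_2$. For the norm bound, use the same inequality with $H=Q(A)^2$. We have $\ip{N,H^iN}=\ip{H^i,A_N}$, where $A_N\in\cT_2$ joins two copies of $N$ along their other legs. This is at most $\sup_{\operatorname{supp}\nu}|Q|^{2i}\,\|A_N\|$.
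\end{proof}

Let $\cS\subset\cT_p$ be the span of the stable networks. It is invariant under permuting legs, and under applying an element of $\cT_2$ to a leg. Let $W^\perp\in\overline\cT_p$ be the projection of $W$ onto the orthogonal complement of $\cS$. It is symmetric. For a filter $S$, the closed networks in $\|W-S\|^2$ have no bridges, so $m^\circ$ and $m$ agree on them. Hence
\begin{equation}\label{eq:perp}
k!\,\|W^\perp\|^2\le\sigma_*^2.
\end{equation}
Fix symmetric $S_j\in\cS$ such that $N_j=W-S_j\to W^\perp$. Since $\|W\|>0$, we can rescale $S_j$ slightly to ensure that $\|N_j\|>0$.

\subsection{Integration by parts for the filtered noise}
An \emph{expression} is built from Gaussian elements by linear combinations, by \emph{stable nodes} $S[a_1,\ldots,a_j]$ with $j\le k$, and by \emph{$W$-nodes} $W[a_1,\ldots,a_k]$. For a $W$-node $v$ of an expression $x$, let $a^v_1,\ldots,a^v_k$ be its inputs. The expression depends affinely on the output of $v$, and we let $\partial_vx$ be the matrix of this dependence.

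In this subsection, $\EE$ is the formal sum over Wick pairings. Let $C(x,y)\in\cT_2$ be the part of $\EE[xy^\top]$ in which $x$ and $y$ are connected. The remaining part creates a bridge in any closed network, so it never contributes.

Fix an expression $y$. Define the Wick powers $\wick{y^{\otimes j}}$ by the formal generating function $e^{\theta^\top y}/\EE e^{\theta^\top y}$. Joint cumulants are sums over connected pairings, so the generating function gives the following properties.
\begin{enumerate}[(W1)]
\item For $N\in\cT_p$, $N[\wick{y^{\otimes k}}]$ equals $N[y,\ldots,y]$ plus connected networks with fewer than $k$ inputs applied to $y$. We treat the latter as stable nodes.
\item $\EE[\wick{y^{\otimes j}}\otimes x]$ is the sum over the pairings that connect every copy of $y$ to $x$.
\item $\EE[\wick{y^{\otimes k}}\otimes\wick{y^{\otimes k}}]$ is the sum over the pairings in which every component meets both factors.
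\item For symmetric $N$, the derivative of $N[\wick{y^{\otimes k}}]$ in the direction $h$, with the expectations held fixed, is $kN[h\otimes\wick{y^{\otimes(k-1)}}]$.
\end{enumerate}
For $A_1,\ldots,A_k\in\cT_2$, let $K_N(A_1,\ldots,A_k)$ be the matrix obtained by contracting $N$ with $(A_1\otimes\cdots\otimes A_k\otimes\Id)W$ along the first $k$ legs. Its rows are indexed by the last leg of $N$. Define the Onsager term
\[\Theta(N)=k!\sum_{v\text{ in }y}\ \sum_{i=1}^kK_N\Big(\EE\partial_vy,\ \big(C(y,a_l^v)\big)_{l\ne i}\Big)\,a_i^v,\]
where $v$ ranges over the $W$-nodes of $y$. The matrices $K_N(\cdots)$ are treated as stable nodes.

\begin{lemma}\label{lem:ibp}
The expressions $x_j=N_j[\wick{y^{\otimes k}}]-\Theta(N_j)$ converge in $\overline\cV$ to a limit $w$. For every $A\in\cT_2$ and every Gaussian element $g$, we have $\ip{w,Ag}=0$. Moreover,
\[\|w\|^2=k!\,\big\langle W^\perp,\ (C(y,y)^{\otimes k}\otimes\Id)W^\perp\big\rangle.\]
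\end{lemma}

\begin{proof}
\textbf{Step 1: Convergence.} By (W3) and Lemma \ref{lem:bdd}(a), the map $N\mapsto N[\wick{y^{\otimes k}}]$ is bounded. So is $N\mapsto K_N(A_1,\ldots,A_k)$. So is $A\mapsto Aa$, because $\|Aa\|^2=\ip{A,A\,C(a,a)}$. Hence
\[x_j\to w=W^\perp[\wick{y^{\otimes k}}]-\Theta(W^\perp).\]

\textbf{Step 2: Integration by parts.} We claim that for every expression $x$,
\begin{equation}\label{eq:ibp}
\ip{w,x}=k!\sum_{v\text{ in }x}\big\langle K_{W^\perp}\big(C(y,a_1^v),\ldots,C(y,a_k^v)\big),\ \EE\partial_vx\big\rangle.
\end{equation}
We have $\ip{W^\perp[\wick{y^{\otimes k}}],x}=\ip{W^\perp,R}$, where $R=\EE[\wick{y^{\otimes k}}\otimes x]$. By (W2), $R\in\cT_p$. Only the unstable networks in $R$ contribute. By (S2) and (S3), each has exactly one separating vertex $v$, and $v$ is a $W$-node.

Cut out $v$. There remain the part of its own expression above $v$, its $k$ inputs, and the other $k$ expressions among $y,\ldots,y,x$. Each resulting component must contain exactly one edge of $v$ and exactly one leg of $R$. The part above $v$ already contains both, so its leaves are paired among themselves. The $k$ inputs must be matched bijectively with the other $k$ expressions, and each matched pair contributes a factor $C(\cdot,a_i^v)$. Conversely, every such pairing appears in $R$ and is separated by $v$.

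If $v$ lies in a copy of $y$, there are $k$ choices of that copy. One input $a_i^v$ is matched with $x$, and the others are matched with the remaining copies in $(k-1)!$ ways. These terms sum to $\ip{\Theta(W^\perp),x}$. If $v$ lies in $x$, there are $k!$ matchings, and we obtain the right side of (\ref{eq:ibp}). This proves the claim.

The expression $Ag$ has no $W$-node, so $\ip{w,Ag}=0$.

\textbf{Step 3: The norm.} Apply (\ref{eq:ibp}) to $x=x_j$. The $W$-nodes of $x_j$ are the root of $W[y,\ldots,y]$, and copies of the $W$-nodes $v$ of $y$. Let $\partial_vx_j$ now denote the sum over all copies of $v$. We show that $\EE\partial_vx_j\to0$ in $\overline\cT_2$.

By (W4), for any $A\in\cT_2$,
\begin{equation}\label{eq:deriv}
\ip{\EE\partial_vx_j,A}=k\ip{N_j,R'}-\ip{\EE\partial_v\Theta(N_j),A},\qquad R'=\EE\big[(\partial_vy\,A^\top)\otimes\wick{y^{\otimes(k-1)}}\big].
\end{equation}
By (W2), the networks in $R'$ are connected. So Lemma \ref{lem:bdd}(a) shows that $\EE\partial_vx_j$ is a bounded linear function of $N_j$, and therefore converges. It remains to check that the right side of (\ref{eq:deriv}) vanishes at $W^\perp$.

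A separating vertex $v'$ of a network in $R'$ must disconnect the two legs of $\partial_vy\,A^\top$. It is therefore a $W$-node of $y$ above $v$, so $v$ lies in one of its inputs $a_i^{v'}$. As in Step 2, the part above $v'$ is paired within itself, and gives $\EE\partial_{v'}y$. The input $a_i^{v'}$ contains both a leg and an edge of $v'$. So it is also paired within itself, and gives $\EE\partial_va_i^{v'}$. The other inputs are matched with the $k-1$ copies of $y$. Hence
\[k\ip{W^\perp,R'}=k!\sum_{v',\,i}\Big\langle K_{W^\perp}\Big(\EE\partial_{v'}y,\big(C(y,a_l^{v'})\big)_{l\ne i}\Big)\,\EE\partial_va_i^{v'},\ A\Big\rangle=\ip{\EE\partial_v\Theta(W^\perp),A},\]
as required.

Only the root therefore contributes in the limit, and
\[\|w\|^2=\lim_j\ip{w,x_j}=k!\,\ip{W^\perp,(C(y,y)^{\otimes k}\otimes\Id)W}.\]
Finally, $W-W^\perp$ lies in the closure of $\cS$, which $C(y,y)^{\otimes k}\otimes\Id$ preserves. So $W$ may be replaced by $W^\perp$.
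\end{proof}

\subsection{Proof of Theorem \ref{thm:PCA}}
Put $v_t=s^2/(\alpha^2q_t^k)$. This is finite, since $q_t\ge q_1>0$. We construct iterates $\bu_1,\f_1,\bu_2,\f_2,\ldots$. Each $\f_t$ is a linear combination of networks in $\X$ applied to $\bu_1,\ldots,\bu_t$. Each $\bu_{t+1}$ is an entrywise function of $\f_t$, $\E$ and auxiliary Gaussian vectors. For the analysis, we set $\z_t=\f_t-\bu_*$, and we include $\bu_*$ and the auxiliary vectors in the side information.

\emph{Claim.} For every $t$ and $\varepsilon>0$, there is such an algorithm with $t$ steps that satisfies the hypotheses of Proposition \ref{prop:cond}, in the form of Remark \ref{rem:flex} with $g_0=u$, and also the following.
\begin{enumerate}[(i)]
\item For $i\le t$, $w_i$ is an expression, $u+w_i$ is observable, and all inputs of the $W$-nodes of $w_i$ are observable.
\item $\|w_t\|^2\le v_t+\varepsilon$, and $|\ip{Aw_t,u}|\le\varepsilon\|A\|$ for all $A\in\cT_2$.
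\end{enumerate}
We pass from $t$ to $t+1$. The case $t=0$ is the same, with $w_0=0$ and with a denoiser that depends only on $E$. Fix a small $\varepsilon'>0$.

\textbf{Step 1: Denoising.} By (\ref{eq:SE}), the posterior mean of $U_*$ given $(U_*+\sqrt{v_t}Z,E)$ has correlation $\sqrt{q_{t+1}}$ with $U_*$. Approximate it in $L^2$. This gives a smooth bounded function $\eta$ with bounded gradient, and a number $\delta>0$, such that
\[U=\eta(U_*+\sqrt{v_t}Z,E)+\delta Z'\qquad\text{satisfies}\qquad \EE[U^2]=1,\quad\EE[UU_*]\ge\sqrt{q_{t+1}}-\varepsilon'.\]
Here $Z'$ is another independent standard Gaussian.

Take the algorithm given by the claim at time $t$, with $\varepsilon$ small in terms of $\eta$, $\delta$ and $\varepsilon'$. Add independent Gaussian noise to $\f_t$ so that its limit noise variance is $v_t+\varepsilon$. Apply $\eta$, and add $\delta$ times a fresh standard Gaussian vector. This defines $\bu_{t+1}$.

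Choose $g=g_{t+1}$ according to (\ref{eq:gram}). The coefficient of the new symbol $\gamma_{t+1}$ in $g$ is at least $\delta$. The element
\[r=r_{t+1}=g+\phi\,w_t,\qquad|\phi|\le\sup\|\nabla\eta\|,\]
is observable. For small $\varepsilon$, we have $\|r\|^2\le1+\varepsilon'$ and $\ip{g,u}\ge\sqrt{q_{t+1}}-2\varepsilon'$.

\textbf{Step 2: Whitening.} Let $D=C(r,r)$, and let $\nu$ be its measure from Lemma \ref{lem:bdd}(b). For every polynomial $Q$,
\[\int\lambda\,Q(\lambda)^2\,d\nu(\lambda)=\|Q(D)r\|^2\ge\delta^2\int Q^2\,d\nu.\]
So $\nu$ is supported on a compact subset of $[\delta^2,\infty)$, and its mean is $\|r\|^2$. Choose a polynomial $P$ such that
\[0<P(\lambda)\le\lambda^{-1/2}\quad\text{and}\quad P(\lambda)\ge\lambda^{-1/2}-\varepsilon'\qquad\text{on }\operatorname{supp}\nu.\]
Set $y=P(D)r$. This is observable by (\ref{eq:obs}), because networks with two legs are stable. By Lemma \ref{lem:bdd}(b), $C(y,y)=DP(D)^2$ acts on each leg with norm at most $1$.

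By Jensen's inequality, $\int P\,d\nu\ge\|r\|^{-1}-\varepsilon'\ge1-2\varepsilon'$. Also $\|P(D)\|\le1/\delta$. Using (ii), we get for small $\varepsilon$ that
\begin{equation}\label{eq:overlap}
\ip{y,u}=\ip{g,u}\int P\,d\nu+\phi\ip{P(D)w_t,u}\ge\sqrt{q_{t+1}}-5\varepsilon'.
\end{equation}

\textbf{Step 3: Filtering.} Apply Lemma \ref{lem:ibp} to $y$. By Step 2 and (\ref{eq:perp}),
\begin{equation}\label{eq:var}
\|w\|^2\le k!\,\|W^\perp\|^2\le s^2.
\end{equation}
The expression $x_j$ is $W[y,\ldots,y]$ plus stable nodes applied to $y$ and to inputs of the $W$-nodes of $y$. By (i) and (\ref{eq:obs}), $x_j+\alpha\ip{y,u}^ku$ is observable.

Let $x_j'$ be $x_j$ minus its projection onto $g_0,\ldots,g_{t+1}$. The coefficients of this projection tend to $0$, because $w$ is orthogonal to all Gaussian elements. By (\ref{eq:rw}) and (i), each $g_i$ is an observable element plus a multiple of $u$. So $x'_j+c_ju$ is observable for some $c_j\to\alpha\ip{y,u}^k$. For a large $j$, set
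\[w_{t+1}=x_j'/c_j,\]
and let $\f_{t+1}$ be the vector that realizes the observable element $u+w_{t+1}$. Define the new row of $\Sigma$ by (\ref{eq:gram}).

Property (i) holds by construction. By (\ref{eq:overlap}) and (\ref{eq:var}),
\[\lim_j\|x_j'/c_j\|^2\le\frac{s^2}{\alpha^2(\sqrt{q_{t+1}}-5\varepsilon')^{2k}}.\]
By Lemma \ref{lem:ibp}, $|\ip{Ax_j',u}|=|\ip{x_j'-w,A^\top u}|\le\|x_j'-w\|\,\|A\|$. Taking $\varepsilon'$ small and then $j$ large gives (ii) at time $t+1$, with any prescribed tolerance.

It remains to check that $w_{t+1}$ is not in the span of the earlier $w_i$. Its part of degree $k$ in $\gamma_{t+1}$ is a non-zero multiple of $N_j[P(D)\gamma_{t+1},\ldots,P(D)\gamma_{t+1}]$. Its projection onto the $k$th chaos of $\gamma_{t+1}$ thus has norm proportional to $\|(P(D)^{\otimes k}\otimes\Id)N_j\|$. This is positive, because $\|N_j\|>0$ and $P(D)$ is invertible on each leg by Lemma \ref{lem:bdd}(b). The earlier $w_i$ do not contain $\gamma_{t+1}$. This proves the claim.

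\textbf{Conclusion.} Apply the claim at time $t-1$. By Proposition \ref{prop:cond}, after adding independent noise to $\f_{t-1}$, we obtain a vector whose joint limit with $(\bu_*,\E)$ is $U_*+\sqrt{v_{t-1}+\varepsilon}\,Z$. Let $\hat\bu$ be a bounded smooth $L^2$-approximation of the posterior mean at noise variance $v_{t-1}$, applied to this vector and $\E$. For $t=1$, use $\E$ alone. The limits of $n^{-1}\hat\bu^\top\bu_*$ and $n^{-1}\|\hat\bu\|^2$ can then be made arbitrarily close to $q_t$.

All choices above depend on the noise only through $m$, and none depends on $n$. The algorithm evaluates finitely many fixed networks, so it runs in polynomial time. \qed

\end{document}
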